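\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\cf}{\mathit{cf}}
\newcommand{\ad}{\mathit{ad}}
\newcommand{\pr}{\mathit{pr}}
\newcommand{\id}{\mathit{id}}
\newcommand{\sst}{\mathit{sst}}
\newcommand{\stg}{\mathit{stg}}
\newcommand{\eg}{\mathit{eg}}
\newcommand{\infsst}{\mathit{infsst}}
\newcommand{\infstg}{\mathit{infstg}}
\newcommand{\cred}{\mathrm{Cred}}
\newcommand{\skep}{\mathrm{Skept}}
\newcommand{\ex}{\mathrm{Exist}}
\newcommand{\uni}{\mathrm{Uni}}
\newcommand{\sat}{\mathrm{Sat}}

\title[Range maximality in finitary argumentation]{Range Maximality in Finitary Argumentation:\\ Arithmetical on Forests, $\Sigma^1_1$-Complete at Treewidth Two}
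\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An argumentation framework (AF) is finitary if every argument has finitely many attackers. Andrews and San Mauro proved that, when these attackers can be computed, reasoning with the admissible, complete, and stable semantics becomes arithmetical.

We show where this phenomenon ends. It extends to the preferred and ideal semantics, but it fails for the semantics that maximize range. We construct a computably finitary AF, of maximum degree three and treewidth two, in which credulous semi-stable and stage acceptance are $\Sigma^1_1$-complete and the eager extension is $\Pi^1_1$-complete.

Neither the degree nor the treewidth can be lowered. This follows from a compactness theorem for range maximality in countable finitary AFs whose graph is a forest. On computably finitary forests, with self-attacks and mutual attacks allowed, credulous acceptance for the stage, semi-stable, and eager semantics is complete for $\Pi^0_2$, $\Pi^0_3$, and $\Pi^0_4$, respectively.
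\end{abstract}

\maketitle

\section{Introduction}

Dung's argumentation frameworks (AFs) \cite{Dung} represent conflicting information by a directed graph, and a \emph{semantics} selects the sets of arguments that a reasoner may accept together. When the graph is infinite, even a computable attack relation leads to acceptance problems that are $\Sigma^1_1$- or $\Pi^1_1$-complete \cite{ASM24}. No limiting procedure approximates the answers to such problems.

Andrews and San Mauro \cite{ASM} proposed the \emph{computably finitary} AFs as a remedy. In these, one can compute the finite set of attackers of each argument. They proved that the standard problems for the admissible, complete, and stable semantics then lie in the first two levels of the arithmetical hierarchy. They also obtained arithmetical bounds for infinite admissible and infinite stable extensions, by means of compactness-style theorems. For the infinite conflict-free and infinite naive semantics they found no drop. This suggests that admissibility is what makes finitary reasoning manageable.

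We test this picture on the semantics defined by maximization. Preferred extensions maximize the set of accepted arguments. Semi-stable and stage extensions \cite{Verheij,CCD} maximize the \emph{range}, that is, the set of arguments which are accepted or attacked by an accepted one. They are the usual substitutes for stable extensions when none exists. In finite AFs, skeptical acceptance is $\Pi^P_2$-complete for all three semantics \cite{DBC,DW}, and it takes linear time when the treewidth is bounded \cite{Dunne,DSW}.

In computably finitary AFs the two kinds of maximization behave very differently. Skeptical preferred acceptance is only $\Pi^0_2$-complete. Skeptical semi-stable and stage acceptance are $\Pi^1_1$-complete, already in a single AF of maximum degree three and treewidth two without self-attacks. In that AF the eager extension, which is a uniquely determined admissible set, is not even hyperarithmetical. So the drop in complexity does not extend to all admissibility-based semantics, even under restrictions that make the finite problems easy.

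The example is optimal in both parameters. We prove that, in a countable finitary forest, an argument belongs to a range-maximal extension as soon as every finite set of maximality requirements can be met while accepting it. This gives arithmetical bounds on computably finitary forests, and we show that they are sharp. One additional argument attached to a forest suffices to restore $\Sigma^1_1$-hardness. We also show that the compactness-style theorems of \cite{ASM} fail for semi-stable and stage extensions.

The closest work after \cite{ASM} is by Xu and Luo \cite{XL}, who treat the grounded and preferred semantics in computably finitary AFs. They bound skeptical preferred acceptance by $\Pi^1_1$ and uniqueness of the preferred extension by $\Sigma^1_2$. We lower both bounds to $\Pi^0_2$; see Remark~\ref{rem:XL} for their hardness claim. The existence of semi-stable and stage extensions in finitary AFs is due to Weydert \cite{Weydert} and to Baumann and Spanring \cite{BS}. To our knowledge, the complexity of reasoning with them had not been determined. Analytical lower bounds are known in logic programming \cite{MNR,Milnikel}. We borrow two devices: self-attacking arguments that record a choice in the range, as used by Dvo\v{r}\'ak and Woltran \cite{DW}, and the standard coding of ill-foundedness by recurrence in a binary tree (see Harel \cite{Harel}).

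Sections~\ref{sec:background} and~\ref{sec:cfin} fix the setting, and Section~\ref{sec:results} tabulates the results. Section~\ref{sec:pr} deals with the preferred and ideal semantics. The main construction is in Section~\ref{sec:hard}, the theorem on forests in Section~\ref{sec:forests}, and the infinite semantics in Section~\ref{sec:inf}. The arithmetical lower bounds are proved in Section~\ref{sec:supp}.

\section{Background}\label{sec:background}

\subsection{Argumentation theoretic background}

An AF $\F$ consists of a set $A$ of arguments, always countable here, and an attack relation $\att$ on $A$. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by a member of $S$, and $S^-$ the set of attackers of members of $S$. The \emph{range} of $S$ is $r(S)=S\cup S^+$. We say that $S$ \emph{covers} each element and each subset of $r(S)$.

A set is \emph{conflict-free} ($\cf$) if there is no attack among its members. A conflict-free set $S$ is \emph{admissible} ($\ad$) if it covers $S^-$. We study the following semantics.
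\begin{itemize}
\item The \emph{preferred} ($\pr$) extensions are the $\subseteq$-maximal admissible sets.
\item The \emph{semi-stable} ($\sst$) extensions are the admissible sets whose range is $\subseteq$-maximal among ranges of admissible sets.
\item The \emph{stage} ($\stg$) extensions are the conflict-free sets whose range is $\subseteq$-maximal among ranges of conflict-free sets.
\item The \emph{ideal} ($\id$) extension \cite{DMT} is the greatest admissible set contained in every preferred extension.
\item The \emph{eager} ($\eg$) extension \cite{Caminada} of a finitary AF is the greatest admissible set contained in every semi-stable extension.
\end{itemize}
The last two exist because the relevant intersections are conflict-free (see Lemma~\ref{lem:compact}), and a conflict-free union of admissible sets is admissible. As in \cite{ASM}, the prefix $\mathit{inf}$ restricts a semantics to its infinite extensions.

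To handle $\stg$ and $\sst$ together, we use the word \emph{solution} to mean either ``conflict-free set'' throughout or ``admissible set'' throughout. A solution is \emph{optimal} if its range is maximal among ranges of solutions. It is \emph{optimal at $x$} if it covers $x$ or no solution covers its range together with $x$. Thus a solution is optimal iff it is optimal at every argument. The following is immediate:
\begin{itemize}
\item[$(\dagger)$] If $S$ is a solution, and $S'$ is conflict-free and covers $r(S)\cup(S'\smallsetminus S)^-$, then $S'$ is a solution.
\end{itemize}

The \emph{graph} of $\F$ is the simple undirected graph in which distinct arguments are adjacent if one attacks the other. Degree, treewidth, and components refer to this graph. We call $\F$ a \emph{forest} if its graph has no cycle, so a forest may have self-attacks and mutual attacks. A graph has treewidth at most two if it has no $K_4$ minor. A set is an optimal solution iff its restriction to each component is an optimal solution there.

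\subsection{Computability theoretic background}

We use the arithmetical and analytical hierarchies and many-one completeness as in \cite{Rogers}. The $e$th c.e.\ set is $W_e$, and $\{e:W_e=\nat\}$ is $\Pi^0_2$-complete. For non-empty computable trees $V\subseteq\nat^{<\nat}$, having a path is $\Sigma^1_1$-complete, and having exactly one path is $\Pi^1_1$-complete (see \cite[Section 10.2]{ASM}). We write $\lambda$ for the empty string. With such a tree $V$ we associate the computable binary tree
\[
T_V=\{0^{k_0}1\,0^{k_1}1\cdots 0^{k_{m-1}}1\,0^j : (k_0,\dots,k_{m-1})\in V,\ j\in\nat\}.
\]
It is closed under appending $0$. Its paths with infinitely many $1$'s are in bijection with the paths through $V$.

\section{Computably finitary argumentation frameworks}\label{sec:cfin}

Following \cite{ASM}, a \emph{computably finitary} AF has argument set $\nat$, up to a computable coding. It is given by an index for a total computable function sending each argument to the canonical index of its finite set of attackers.

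For a semantics $\sigma$, the problems $\cred_\sigma$ and $\skep_\sigma$ ask whether a given argument lies in some, respectively every, $\sigma$ extension of such an AF. The problems $\ex_\sigma$ and $\uni_\sigma$ ask whether there is at least one, respectively exactly one, $\sigma$ extension. We write $\cred_\sigma(\F)$ and $\skep_\sigma(\F)$ for the sets of accepted arguments of a fixed $\F$. As in \cite{ASM}, complexity is measured within the class of AFs under discussion: upper bounds need only be correct on indices for that class, and reductions must always output such indices.

For $D,E,Z\subseteq A$, let $\sat(D,E,Z)$ say that some solution contains $D$, is disjoint from $E$, and covers $Z$. We add a subscript $\cf$ or $\ad$ when the kind of solution matters. The next lemma is standard; for $(iii)$, compare \cite{Weydert,BS}.

\begin{lemma}\label{lem:compact}
Let $\F$ be finitary.
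\begin{enumerate}
\item[$(i)$] $\sat(D,E,Z)$ holds iff it holds for all finite subsets of $D$, $E$, and $Z$.
\item[$(ii)$] For computably finitary $\F$ and finite $D,E,Z$, the relation $\sat_\ad$ is $\Pi^0_1$ and $\sat_\cf$ is computable, uniformly in $\F$.
\item[$(iii)$] The range of any solution is covered by an optimal solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Each condition $x\in r(S)$ depends on finitely many coordinates of $S\in 2^A$. So these conditions are clopen and the solutions form a closed set. Compactness gives $(i)$. In the computably finitary case the closed sets are effectively closed, so their non-emptiness is $\Pi^0_1$. For $\sat_\cf$ it suffices to try the subsets of $D\cup Z\cup Z^-$. Finally, by $(i)$ the union of a chain of ranges is covered by a solution, and Zorn's lemma gives $(iii)$.
\end{proof}

\section{Results}\label{sec:results}

Table~\ref{table} summarizes our classification. Its stage, semi-stable, and eager rows show the gap between forests and general finitary AFs. In these rows, the analytical lower bounds already hold at maximum degree three and treewidth two.

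\begin{table}[ht]
\caption{Each problem is complete for the class shown. The starred entry follows from \cite[Theorem 11]{ASM}, as noted in \cite{XL}. A dash marks a case that we do not treat.}\label{table}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c||c|c|}
\hline
 & \multicolumn{3}{c||}{computably finitary AFs} & \multicolumn{2}{c|}{forests among them}\\
\hline
$\sigma$ & $\cred_\sigma$ & $\skep_\sigma$ & $\uni_\sigma$ & $\cred_\sigma$ & $\skep_\sigma$\\
\hline
$\pr$ & $\Pi^0_1$ $\ast$ & $\Pi^0_2$ & $\Pi^0_2$ & $\Pi^0_1$ & $\Pi^0_2$\\
\hline
$\id$ & \multicolumn{2}{c|}{$\Pi^0_2$} & trivial & \multicolumn{2}{c|}{$\Pi^0_2$}\\
\hline
$\stg$ & $\Sigma^1_1$ & $\Pi^1_1$ & $\Pi^0_2$ & $\Pi^0_2$ & $\Sigma^0_2$\\
\hline
$\sst$ & $\Sigma^1_1$ & $\Pi^1_1$ & $\Pi^0_3$ & $\Pi^0_3$ & $\Sigma^0_3$\\
\hline
$\eg$ & \multicolumn{2}{c|}{$\Pi^1_1$} & trivial & \multicolumn{2}{c|}{$\Pi^0_4$}\\
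\hline
$\infstg$, $\infsst$ & $\Sigma^1_1$ & $\Pi^1_1$ & $\Pi^1_1$ & -- & --\\
\hline
\end{tabular}
\end{table}

\section{Preferred and ideal}\label{sec:pr}

Maximizing the accepted set is compatible with the drop in complexity. The reason is that an argument, once accepted, stays accepted as the set grows. The following lemma serves both the ideal and the eager semantics.

\begin{lemma}\label{lem:core}
Let $\F$ be finitary and $J$ conflict-free. An argument $a$ lies in the greatest admissible subset of $J$ iff, for every finite $E$, either $E\cap J\neq\emptyset$ or $\sat_\ad(\{a\},E,\emptyset)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:compact}$(i)$ to $\sat_\ad(\{a\},A\smallsetminus J,\emptyset)$.
\end{proof}

\begin{theorem}\label{thm:pr}
$\skep_\pr$, $\uni_\pr$, and $\cred_\id$ are $\Pi^0_2$-complete, both on computably finitary AFs and on computably finitary forests.
\end{theorem}

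\begin{proof}
Some preferred extension omits $a$ iff there is a finite $D$ with
\[
\sat_\ad(D,\emptyset,\emptyset)\ \wedge\ \neg\sat_\ad(D\cup\{a\},\emptyset,\emptyset).
\]
Indeed, such a $D$ extends to a preferred extension, which must omit $a$. Conversely, if a preferred $S$ omits $a$, then no admissible set contains $S\cup\{a\}$, and Lemma~\ref{lem:compact}$(i)$ supplies $D\subseteq S$. Hence $\skep_\pr$ is $\Pi^0_2$, and so is $\cred_\id$ by Lemma~\ref{lem:core}.

The preferred extension is unique iff the union of all admissible sets is conflict-free. This says that, whenever $x\att y$, one of $\sat_\ad(\{x\},\emptyset,\emptyset)$ and $\sat_\ad(\{y\},\emptyset,\emptyset)$ fails, which is $\Pi^0_2$. The lower bounds are in Section~\ref{supp:pr}.
\end{proof}

\begin{remark}\label{rem:XL}
Theorems 6 and 7 of \cite{XL} assert that $\uni_\pr$ is $\Sigma^1_2$-hard on computably finitary AFs, which Theorem~\ref{thm:pr} rules out. In the reduction given there, the argument $U$ is attacked by $t_\tau$ for every binary string $\tau$, so the AF is not finitary.
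\end{remark}

\section{Semi-stable, stage, and eager}\label{sec:hard}

Enlarging a range may force us to give up accepted arguments, so the preceding proof does not transfer. We begin with the upper bounds that remain.

\begin{theorem}\label{thm:upper}
On computably finitary AFs, $\cred_\stg$ and $\cred_\sst$ are $\Sigma^1_1$, while $\skep_\stg$, $\skep_\sst$, and $\cred_\eg$ are $\Pi^1_1$. Moreover, $\uni_\stg$ is $\Pi^0_2$ and $\uni_\sst$ is $\Pi^0_3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:compact}, a solution $S$ is optimal iff
\begin{equation}\label{eq:opt}
(\forall x\notin r(S))(\exists\text{ finite }Z\subseteq r(S))\ \neg\sat(\emptyset,\emptyset,Z\cup\{x\}).
\end{equation}
This is a $\Pi^0_2$ property of $S$, which gives the bounds on stage and semi-stable acceptance. The bound on $\cred_\eg$ follows from Lemma~\ref{lem:core}.

Let $C=\{x:\sat(\emptyset,\emptyset,\{x\})\}$. By Lemma~\ref{lem:compact}$(iii)$, the optimal solution is unique iff exactly one solution covers $C$. Some solution covers $C$ iff $\sat(\emptyset,\emptyset,Z)$ holds for all finite $Z\subseteq C$. At most one does iff for every $a$ there is a finite $Z\subseteq C$ for which $\sat(\{a\},\emptyset,Z)$ or $\sat(\emptyset,\{a\},Z)$ fails. Lemma~\ref{lem:compact}$(ii)$ now gives the two remaining bounds.
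\end{proof}

The bounds on uniqueness are matched in Theorem~\ref{thm:forestlower}. Our main result matches the others.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[$(i)$] There is a computably finitary AF $\G$ of maximum degree three and treewidth two, without self-attacks, such that $\cred_\sigma(\G)$ is $\Sigma^1_1$-complete and $\skep_\sigma(\G)$ is $\Pi^1_1$-complete for $\sigma\in\{\stg,\sst\}$. Its eager extension is $\Pi^1_1$-complete.
\item[$(ii)$] The same five acceptance problems are complete for the same classes on the computably finitary AFs, self-attacks allowed, that become forests when one argument is deleted.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a non-empty computable tree $V$. We stretch $T_V$ into a rooted tree $U$ whose nodes are the pairs $(\tau,i)$ with $\tau\in T_V$ and $i\in\{0,1,2\}$, except for $(\lambda,0)$. The only child of $(\tau,0)$ is $(\tau,1)$, and the only child of $(\tau,1)$ is $(\tau,2)$. The children of $(\tau,2)$ are the nodes $(\tau b,0)$ with $b\in\{0,1\}$ and $\tau b\in T_V$. The root is $\rho=(\lambda,1)$. We call $(\tau,0)$ a \emph{bonus} node and $(\tau,1)$ an \emph{exit} node. An exit node $(\tau,1)$ is \emph{marked} if $\tau$ ends in $1$.

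The AF $\G_V$ has exactly the following arguments and attacks.
\begin{itemize}
\item For each $v\in U$ there is an argument $n_v$. For each $v\neq\rho$, with parent $u$, there is an argument $p_v$, with $n_v\att p_v\att n_u$.
\item For each bonus node $v$ there is a self-attacking $z_v$, with $n_v\att z_v$.
\item For each marked node $v$ there is a self-attacking $m_v$, with $p_v\att m_v$.
\item For each $v\in U$ there are arguments $s_v\att t_v$, and $t_v\att s_w$ for each child $w$ of $v$. In addition, $t_\rho\att s_\rho$ and $n_\rho\att s_\rho$.
\item For each exit node $v$ there is an argument $e_v$, with $s_v\att e_v$, $e_v\att n_v$, and $n_v\att e_v$.
\end{itemize}
Let $\G'_V$ be obtained by identifying all the $s_v$ with $s_\rho$ and all the $t_v$ with $t_\rho$. Both AFs are computably finitary, uniformly in $V$. The next two lemmas, and their proofs, apply to both.

The idea is that accepting $s_\rho$ closes all exits and commits us to a path of arguments $p_v$, along which the bonuses $z_v$ are lost. If the path has a last mark, we do better by rejecting $s_\rho$ and leaving the path there.

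\begin{lemma}\label{lem:path}
If $V$ has a path, then some optimal solution contains $s_\rho$.
\end{lemma}

\begin{proof}
Let $Q$ be an infinite branch of $U$ with infinitely many marked nodes, and put
\[
S=\{s_v:v\in U\}\cup\{p_v:v\in Q\smallsetminus\{\rho\}\}\cup\{n_v:v\notin Q\}.
\]
This set is conflict-free. It covers everything except the $z_u$ with $u\in Q$ and the $m_v$ with $v\notin Q$. These attack only themselves, so $S$ is admissible. Let $X$ be any conflict-free set covering $r(S)$. We show that it covers none of the exceptions.

Let $u\in Q$ be a bonus node, and take a marked descendant $v\in Q$ of $u$. Since $X$ covers $m_v$, we have $p_v\in X$. Whenever $p_w\in X$ and $w'$ is the parent of $w$, we have $n_{w'}\notin X$. If $w'\neq\rho$, it follows that $p_{w'}\in X$, because $p_{w'}$ is covered and $n_{w'}$ is its only attacker. Passing from $v$ to $u$ in this way gives $n_u\notin X$. So $X$ does not cover $z_u$.

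Now let $v=(\tau,1)\notin Q$ be marked. Its parent $u=(\tau,0)$ is also outside $Q$, so $X$ covers $z_u$. Hence $n_u\in X$ and $p_v\notin X$. So $X$ does not cover $m_v$.
\end{proof}

\begin{lemma}\label{lem:nopath}
Every optimal solution contains exactly one of $s_\rho$ and $t_\rho$. If one contains $s_\rho$, then $V$ has a path.
\end{lemma}

\begin{proof}
Let $S$ be optimal. Form $S^\circ$ by deleting all the $s_v$, adding all the $t_v$, and adding $e_v$ for every exit node $v$ with $n_v\notin S$. This set is conflict-free. It covers every $s_v$ and $t_v$, and it covers $e_v$ and $n_v$ for every exit node $v$. In particular it covers the deleted arguments and their targets, and hence all of $r(S)$. By $(\dagger)$ it is a solution, so $r(S^\circ)=r(S)$. Thus $S$ covers $t_\rho$, whose only attacker is $s_\rho$. This proves the first assertion.

Assume $s_\rho\in S$. In $\G_V$, if $s_v\in S$ and $w$ is a child of $v$, then $s_w$ is covered while its only attacker $t_v$ is not in $S$. By induction, $S$ contains every $s_v$. The same is trivially true in $\G'_V$. Therefore $S$ contains no $e_v$.

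Let $P$ be the set of nodes $v$ such that $n_u\notin S$ for all $u$ on the path from $\rho$ to $v$, endpoints included. As $n_\rho\att s_\rho$, we have $\rho\in P$. Moreover:
\begin{equation}\label{eq:child}
\text{if $u\in P$ and $S$ covers $n_u$, then $u$ has a child in $P$.}
\end{equation}
Indeed, $S$ must then contain $p_w$ for some child $w$ of $u$, and so $n_w\notin S$.

We claim that every exit node $v\in P$ has a marked proper descendant in $P$. Since $\rho$ and all marked nodes are exit nodes, iterating the claim yields a branch with infinitely many marks, and hence a path through $V$.

Let $Q$ be the set of proper descendants of $v$ in $P$, and suppose that none is marked. Form $S^*$ from $S^\circ$ as follows: for every $u\in Q$, add $n_u$, delete $p_u$, and delete $e_u$ if it exists. If $w$ is a child of some $u\in Q$, then either $w\in Q$ or $n_w\in S$. In both cases $n_w\in S^*$ and $p_w\notin S^*$. It follows that $S^*$ is conflict-free and attacks all attackers of its new members.

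Next we check that no part of the range is lost. Each deleted $p_u$ or $e_u$ is attacked by $n_u$. As $Q$ has no marked node, the targets of deleted arguments lie in $\{n_u:u\in Q\}\cup\{n_v\}$. The former belong to $S^*$, and $n_v$ is attacked by $e_v\in S^*$. So $S^*$ covers $r(S^\circ)$ and is a solution by $(\dagger)$. By optimality, $r(S^*)=r(S)$.

In particular, $S$ covers $n_u$ for every $u\in Q\cup\{v\}$. Applying \eqref{eq:child} twice, starting from $v$, gives a bonus node $u\in Q$. Then $S^*$ covers $z_u$ and $S$ does not, a contradiction.
\end{proof}

Hence, for both semantics, $s_\rho$ is credulously accepted iff $V$ has a path, and $t_\rho$ is skeptically accepted iff $V$ has none. Since $\{t_\rho\}$ is admissible, $t_\rho$ is in the eager extension iff $V$ has no path. Deleting $s_\rho$ from $\G'_V$ leaves a subdivision of $U$ with pendant vertices, together with the isolated argument $t_\rho$. With Theorem~\ref{thm:upper}, this proves $(ii)$.

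For $(i)$, inspection shows that each argument of $\G_V$ has at most three neighbors. To bound the treewidth, consider the prism over $U$, which consists of two copies of $U$ and a rung joining the two copies of each node. It can be grown from the rung at $\rho$ by repeatedly adding a path of length three between the ends of an existing edge. So it has no $K_4$ minor.

Remove from the graph of $\G_V$ the leaves $z_v,m_v$ and the edge $n_\rho s_\rho$. What remains is a subdivision of a subgraph of the prism. The first copy of $v$ is $n_v$. The second is $s_v$ if $v$ is an exit node and $t_v$ otherwise. The $e_v$ subdivide the rungs at exit nodes. The removed edge is parallel to the rung at $\rho$. Parallel edges, subdivisions, and leaves create no $K_4$ minor, so $\G_V$ has treewidth two.

We now remove the self-attacks. Each $z_v$ or $m_v$ has a single other attacker $x$. Replace it by a triangle $c_0\att c_1\att c_2\att c_0$ with $x\att c_0$. This preserves the bounds on degree and treewidth. A solution covers the whole triangle only if it contains $x$, and in that case it can do so by choosing $c_1$. Without $x$, an admissible set covers nothing in the triangle. A conflict-free set without $x$ covers nothing or any two vertices of its choice, independently of the rest of the AF. The triangles attack nothing else. So deleting their arguments maps the optimal solutions of the new AF onto those of $\G_V$, and our conclusions about $s_\rho$ and $t_\rho$ persist.

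Finally, take a computable sequence of non-empty trees $(V_k)_{k\in\nat}$ such that $\{k:V_k\text{ has a path}\}$ is $\Sigma^1_1$-complete. Let $\G$ be the disjoint union of the modified AFs $\G_{V_k}$.
\end{proof}

\section{Semi-stable, stage, and eager on forests}\label{sec:forests}

By \eqref{eq:opt}, optimality at an argument has a finite witness. When we take a limit of solutions, these witnesses may recede to infinity, and optimality may be lost. We now show that on a forest the limit can always be repaired. The result involves no computability, and arguments may attack infinitely many others.

\begin{theorem}\label{thm:forest}
Let $\F$ be a countable finitary AF in which every component is a tree or is finite, and let $a$ be an argument. Then $a$ belongs to an optimal solution iff, for every finite $I\subseteq A$, it belongs to a solution that is optimal at each member of $I$.
\end{theorem}

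The \emph{label} of $x$ under a solution $S$ records whether $x\in S$, $x\in S^+$, or $x\notin r(S)$.

\begin{lemma}\label{lem:glue}
Let $(A_i)$ be a partition of $A$, and let each $X_i$ be a solution. Suppose that, whenever $x\in A_i$ attacks a member of $A_j$, the labels of $x$ under $X_i$ and $X_j$ agree. Then $X=\bigcup_i(X_i\cap A_i)$ is a solution, and its labels on $A_i$ are those of $X_i$.
\end{lemma}

\begin{proof}
Let $y\in A_j$. An attacker of $y$ lies in $X$ iff it lies in $X_j$, so $y\in X^+$ iff $y\in X_j^+$. Thus $X$ is conflict-free and has the stated labels. Every attacker of $y$ then has the same label under $X$ and $X_j$, so admissibility is inherited as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Only the implication from right to left needs proof. By Lemma~\ref{lem:compact}$(iii)$, we may restrict attention to the component of $a$. If it is finite, take it as $I$. So assume that $\F$ is an infinite tree, rooted at $a$. Write $A_z$ for the set consisting of $z$ and its descendants.

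Choose solutions $S_n\ni a$ that are optimal at the first $n$ arguments of some enumeration. Let $\Sol_n$ be the set of solutions covering $r(S_n)$. Call an argument
\begin{itemize}
\item \emph{$n$-fixed} if it belongs to every member of $\Sol_n$;
\item \emph{$n$-barred} if it belongs to no member of $\Sol_n$;
\item \emph{$n$-void} if it is covered by no member of $\Sol_n$.
\end{itemize}
After passing to a subsequence, we may assume that, for each $x$, these three properties and the label of $x$ under $S_n$ are eventually independent of $n$. We say that $x$ has \emph{settled} at $n$ if they do not change from $n$ on. We use \emph{fixed}, \emph{barred}, and \emph{void} for the limiting properties, and \emph{rigid} for ``fixed or void''.

The limit $S_\infty$ of the $S_n$ is a solution containing $a$. As $\F$ is finitary, its labels are the limiting labels. Since $S_n$ is eventually optimal at each argument, $S_\infty$ covers exactly the arguments that are not void. If $a$ is $n$-fixed for some $n$, then any optimal solution covering $r(S_n)$ contains $a$, and we are done. So assume that $a$ is not rigid. Directly from the definitions,
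\begin{equation}\label{eq:barred}
\text{every attacker of a rigid argument is barred.}
\end{equation}

Call a child $z$ of $y$ a \emph{cut} if either $z\att y$ and $z$ is rigid, or $z\not\att y$ and $y$ is barred. Let $K$ be the set of arguments that are neither cuts nor descendants of cuts, and let $B$ be the set of cuts whose parent is in $K$. Then $a\in K$, and $K$ together with the sets $A_z$ for $z\in B$ partitions $A$.

By \eqref{eq:barred}, a rigid child is always a cut. So no member of $K$ is rigid, and $K\subseteq r(S_\infty)$. Again by \eqref{eq:barred},
\begin{equation}\label{eq:parent}
\text{if $z\in B$ is attacked by its parent $y$, then $y$ is barred.}
\end{equation}

For $y\in K$, choose $n(y)$ at which $y$, its parent (if any), and its finitely many attackers have all settled. Let $S$ agree with $S_\infty$ on $K$, and with $S_{n(y)}$ on $A_z$ whenever $z\in B$ is a child of $y$. By Lemma~\ref{lem:glue}, $S$ is a solution with the corresponding labels. In particular, it contains $a$ and covers $K$.

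Let $X$ be an optimal solution covering $r(S)$. It may omit $a$. The next two lemmas show that it agrees with $S$ wherever $K$ interacts with the rest of the tree.

\begin{lemma}\label{lem:stillbarred}
$X$ contains no barred member of $K$.
\end{lemma}

\begin{proof}
Suppose that $y\in K\cap X$ is barred, and let $n=n(y)$. For each neighbor $z$ of $y$, let $C_z$ be the component containing $z$ after $y$ is deleted. We choose a solution $X_z$ that omits $z$ and covers $r(S_n)\cap C_z$. In the admissible case we also require it to cover $z$ if $z\att y$.

If $z\in B$, then $C_z=A_z$, and $X_z=X$ works because $y\in X$. Otherwise $z\in K$. As $y$ is barred, $z$ is then the parent of $y$ or an attacker of $y$, so it has settled at $n$. Since $z$ is not rigid, it lies in $r(S_n)$ and is omitted by some member of $\Sol_n$. Take that member as $X_z$.

Put $Y=\{y\}\cup\bigcup_z(X_z\cap C_z)$. This set contains no neighbor of $y$, and $y$ does not attack itself because $y\in X$. So $Y$ is conflict-free. It covers $r(X_z)\cap C_z$, since the only possible attacker of $C_z$ from outside is $y\in Y$. Hence $Y$ covers $r(S_n)$.

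In the admissible case, $Y$ covers the attackers of $y$ by our extra requirement. The attackers of a member of $X_z\cap C_z$ lie in $r(X_z)\cap C_z$, since $z\notin X_z$, so they are covered too. Thus $y\in Y\in\Sol_n$, although $y$ is $n$-barred.
\end{proof}

\begin{lemma}\label{lem:stillrigid}
If $z\in B$ attacks its parent $y$, then $z$ has the same label under $X$ and $S$.
\end{lemma}

\begin{proof}
Let $n=n(y)$. Then $z$ is rigid and has settled at $n$. We use the following exchange: if $X$ covers $z$, and $W\in\Sol_n$ contains an attacker of $y$ other than $z$, then
\[
Y_W=(W\smallsetminus A_z)\cup(X\cap A_z)
\]
belongs to $\Sol_n$ and covers $z$.

To see this, note that $y\notin Y_W$, so $Y_W$ is conflict-free. It covers $r(W)\smallsetminus A_z$, because $z$ is not needed to attack $y$. It covers $r(X)\cap A_z$, because $y\att z$ implies $y\notin X$, by \eqref{eq:parent} and Lemma~\ref{lem:stillbarred}. So it covers $r(S_n)$, $y$, and $z$. Every attack between $A_z$ and its complement comes from $y$ or $z$, so $Y_W$ is admissible if $W$ and $X$ are.

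\emph{Case 1: $z$ is void.} Then $S$ does not cover $z$. Suppose that $X$ does. As $y$ is not rigid, some $W\in\Sol_n$ covers $y$ without containing it. So $W$ contains an attacker of $y$, which cannot be the $n$-void argument $z$. Then $Y_W\in\Sol_n$ covers $z$, a contradiction.

\emph{Case 2: $z$ is fixed.} Then $z\in S$, so $X$ covers $z$. Suppose that $z\notin X$. Being attacked by a fixed argument, $y$ is barred, so $y\notin X$ by Lemma~\ref{lem:stillbarred}. Since $X$ covers $y$, it contains an attacker $x\neq z$ of $y$.

This $x$ is not barred. If $x\in K$, that is Lemma~\ref{lem:stillbarred}. Otherwise $x\in B$ is a child of $y$ attacking $y$, so it is rigid. It is not void, by Case 1 applied to $x$, so it is fixed. As $x$ has settled at $n$, some $W\in\Sol_n$ contains $x$. Then $Y_W\in\Sol_n$ omits the $n$-fixed argument $z$, a contradiction.
\end{proof}

Finally, let $X^*=(S\cap K)\cup(X\smallsetminus K)$. Consider an attack between some $z\in B$ and its parent $y$. If $z\att y$, the labels of $z$ under $S$ and $X$ agree by Lemma~\ref{lem:stillrigid}. If $y\att z$, then $y$ is barred by \eqref{eq:parent}. It then belongs to neither $S$ nor $X$, and it is covered by both. So Lemma~\ref{lem:glue} applies, and $X^*$ is a solution with range $K\cup(r(X)\smallsetminus K)=r(X)$. It is therefore optimal, and it contains $a$.
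\end{proof}

\begin{theorem}\label{thm:forestupper}
On computably finitary AFs in which every component is a tree or is finite, $\cred_\stg$ is $\Pi^0_2$, $\skep_\stg$ is $\Sigma^0_2$, $\cred_\sst$ is $\Pi^0_3$, $\skep_\sst$ is $\Sigma^0_3$, and $\cred_\eg$ is $\Pi^0_4$.
\end{theorem}

\begin{proof}
Let $I$ be finite. Some solution containing $a$ is optimal at each member of $I$ iff there is a finite $Z$ with
\[
\sat(\{a\},\emptyset,Z)\ \wedge\ (\forall x\in I\smallsetminus Z)\,\neg\sat(\emptyset,\emptyset,Z\cup\{x\}).
\]
Indeed, given such a $Z$, any witness to the first conjunct will do. Conversely, given such a solution $S$, let $Z\subseteq r(S)$ consist of $I\cap r(S)$ and the finite witnesses that Lemma~\ref{lem:compact}$(i)$ provides for the members of $I\smallsetminus r(S)$. The existence of $Z$ is $\Sigma^0_1$ for conflict-free solutions and $\Sigma^0_2$ for admissible ones. Theorem~\ref{thm:forest} now gives the bounds on $\cred_\stg$ and $\cred_\sst$.

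An optimal solution omits $a$ iff it contains an attacker of $a$ or does not cover $a$. By Lemma~\ref{lem:compact}, some optimal solution fails to cover $a$ iff there is a finite $Z$ with $\sat(\emptyset,\emptyset,Z)$ and $\neg\sat(\emptyset,\emptyset,Z\cup\{a\})$. This gives the skeptical bounds. The bound on $\cred_\eg$ follows from Lemma~\ref{lem:core}.
\end{proof}

Theorem~\ref{thm:forestupper} applies whenever the treewidth is at most one or the maximum degree is at most two. Hence neither parameter in Theorem~\ref{thm:main}$(i)$ can be lowered. Conversely, Theorem~\ref{thm:forest} must fail on both classes in Theorem~\ref{thm:main}, since otherwise the proof above would give arithmetical bounds there.

The matching lower bounds are proved in Section~\ref{supp:forest}.

\begin{theorem}\label{thm:forestlower}
On computably finitary forests, each of the five problems in Theorem~\ref{thm:forestupper} is hard for the class stated there. On the same AFs, $\uni_\stg$ is $\Pi^0_2$-hard and $\uni_\sst$ is $\Pi^0_3$-hard.
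\end{theorem}

\section{Infinite semi-stable and infinite stage}\label{sec:inf}

In a finitary AF, if infinitely many arguments belong to admissible sets, then some admissible set is infinite. The same holds for stable extensions \cite[Theorem 16 and Section 8]{ASM}. Although the semi-stable semantics lies between these two, it does not share the property. Our example adapts the incomparability AF used for \cite[Theorem 13]{ASM}.

\begin{theorem}\label{thm:inf}
There is a computably finitary AF with infinitely many semi-stable extensions, all of them finite, which are also its stage extensions. For $\sigma\in\{\infsst,\infstg\}$, on computably finitary AFs, $\ex_\sigma$ and $\cred_\sigma$ are $\Sigma^1_1$-complete, while $\skep_\sigma$ and $\uni_\sigma$ are $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
By \eqref{eq:opt}, the infinite optimal solutions form a $\Pi^0_2$ class, uniformly in the AF. This gives the first three upper bounds. Pairing each member of the class with its sequence of least witnesses puts the class in bijection with the paths through a computable tree. So $\uni_\sigma$ is $\Pi^1_1$ as well.

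Given a non-empty computable tree $V$, let $L=T_V\cup\{\tau2:\tau\in T_V\}$. Take the strings in $L$ as arguments, with $\tau\att\tau'$ iff they are incomparable and $|\tau|\leq|\tau'|$. For each $\tau\in L$ ending in $1$ or $2$, add a self-attacking $m_\tau$ with $\tau\att m_\tau$. This AF is computably finitary.

Its conflict-free sets are the chains in $L$. A maximal chain attacks every string outside it, through the member that first deviates from that string. So it covers $L$ and is admissible. A chain that is not maximal has strictly smaller range than a maximal chain containing it. Hence, for both kinds of solution, the optimal solutions are the maximal chains whose set of members ending in $1$ or $2$ is maximal.

A maximal chain ending in a leaf $\tau2$ is the only one containing that leaf, so it is optimal. A path through $T_V$ with infinitely many $1$'s is the only maximal chain containing all its prefixes that end in $1$, so it is optimal too. A path $\tau000\cdots$ is not optimal, since the chain ending in $\tau2$ has larger range.

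Thus the infinite optimal solutions are in bijection with the paths through $V$. All of them contain $\lambda$, and none contains $m_2$. This yields the four lower bounds. The choice $V=\{\lambda\}$ gives the first assertion.
\end{proof}

\section{Conclusions}

In computably finitary AFs, the drop to arithmetical complexity found in \cite{ASM} survives when one maximizes the accepted set, but not when one maximizes the range. For stage, semi-stable, and eager acceptance we located the boundary in three parameters. These problems are arithmetical at maximum degree two and on forests. They are $\Sigma^1_1$- or $\Pi^1_1$-complete at maximum degree three, at treewidth two, and one vertex away from a forest.

We do not know which minor-closed classes of graphs satisfy the conclusion of Theorem~\ref{thm:forest}. A first test is the class of graphs in which every edge lies on at most one cycle.

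\section{Supplementary Material}\label{sec:supp}

We use two gadgets, each of which is a tree.

The \emph{fuse} for a $\Sigma^0_1$ sentence $\theta$ is a variant of the attack chains in \cite{ASM}. It has arguments $u_k$ for $k\in\nat$, with $u_{k+1}\att u_k$. The argument $u_k$ attacks itself iff a witness for $\theta$ is found within $k$ steps. We call $u_0$ its \emph{head}, and we never attack a fuse from outside. If $\theta$ is false, the fuse is \emph{intact}: the set $\{u_1,u_3,\dots\}$ is admissible and covers it. If $\theta$ is true, the fuse is \emph{burnt}: no admissible set meets it, since accepting $u_k$ requires accepting every $u_{k+2j}$. In that case no admissible set contains a target of the head either.

The \emph{ladder} has arguments $a_i$ and self-attacking arguments $b_i,x_i$ for $i\in\nat$, with $a_{i+1}\att b_i\att a_i$ and $x_i\att a_i$. It attacks nothing else, and only the $x_i$ are attacked from outside. An admissible set containing $a_0$ contains every $a_i$ and attacks every $x_i$. Conversely, if an admissible set attacks every $x_i$, then adding all the $a_i$ gives an admissible set covering the ladder.

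\subsection{Details for Section~\ref{sec:pr}}\label{supp:pr}

\begin{proof}[Lower bounds in Theorem~\ref{thm:pr}]
Given $e$, start with a ladder. For each $i$, add mutually attacking arguments $p_i,q_i$ with $p_i\att x_i$, and a fuse for ``$i\in W_e$'' whose head attacks $q_i$. The result is a computably finitary forest.

If $W_e=\nat$, then every admissible set is contained in the admissible set $\{p_i,a_i:i\in\nat\}$. This is then both the unique preferred extension and the ideal extension, and it contains $a_0$.

If $i\notin W_e$, then $q_i$ lies in a preferred extension. That extension omits $p_i$, and therefore $a_0$. A different preferred extension contains the admissible set $\{p_i\}$. So all three problems are $\Pi^0_2$-hard. As $q_i$ is credulously accepted iff $i\notin W_e$, we also see that $\cred_\pr$ is $\Pi^0_1$-hard on forests.
\end{proof}

\subsection{Details for Section~\ref{sec:forests}}\label{supp:forest}

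Let $d=1$ for the stage semantics and $d=2$ for the semi-stable semantics.

\begin{lemma}\label{lem:test}
From a $\Sigma^0_d$ sentence $\theta$ one can compute a computably finitary forest $\HH$ with arguments $p$ and $o$ such that the following are equivalent: $\theta$ is true; $p$ belongs to an optimal solution of $\HH$; the AF $\HH-o$ obtained by deleting $o$ has a unique optimal solution.
\end{lemma}

\begin{proof}
Start with mutually attacking $p,q$ and a self-attacking $o$ with $q\att o$.

For the stage semantics, add self-attacking arguments $z_j$, with $p\att z_j$ iff a witness for $\theta$ is found within $j$ steps. The only non-empty conflict-free sets are $\{p\}$ and $\{q\}$. The former covers an argument outside $\{p,q\}$ iff $\theta$ is true, and the latter has range $\{p,q,o\}$. The equivalences follow.

For the semi-stable semantics, write $\theta$ as $(\exists j)\neg\theta_j$ with each $\theta_j$ in $\Sigma^0_1$. For each $j$, add mutually attacking $w_j,w'_j$, a self-attacking $z_j$, the attacks $q\att w_j\att z_j$, and a fuse for $\theta_j$ whose head attacks $w_j$.

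If $\theta$ is false, all fuses are burnt. The maximal admissible sets are $\{p\}\cup\{w'_j:j\in\nat\}$ and $\{q\}\cup\{w'_j:j\in\nat\}$. Their ranges differ only in $o$. So only the second is optimal in $\HH$, while both are optimal in $\HH-o$.

If $\theta$ is true, let $S$ contain $p$. For each intact fuse $j$, put $w_j$ and the odd members of that fuse in $S$. For each burnt fuse $j$, put $w'_j$ in $S$. Then $S$ is admissible. Apart from $o$, it covers every argument that any admissible set covers.

Let $X$ be admissible and cover $r(S)$. For intact $j$, it covers $z_j$, so it contains $w_j$, and hence $p$ and the odd members of that fuse. For burnt $j$, it covers $w'_j$ and omits $w_j$, so it contains $w'_j$. Thus $X\supseteq S$. Every other argument is attacked by $S$ or belongs to no admissible set, so $X=S$. Therefore $S$ is optimal in $\HH$ and is the only optimal solution of $\HH-o$.
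\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forestlower}]
We use the following observation twice. Suppose that new arguments are added to an AF and attack no old ones. Suppose also that every old solution extends, by new arguments, to a solution covering all the new ones. Then the optimal solutions are exactly the solutions that cover all new arguments and restrict to an optimal solution of the old AF.

Consider a $\Pi^0_{d+1}$ sentence $(\forall i)\theta_i$, and let $\HH_i,p_i,o_i$ be given by Lemma~\ref{lem:test} for $\theta_i$. The disjoint union of the $\HH_i-o_i$ has a unique optimal solution iff the sentence is true. This proves the claims on uniqueness.

Next, take the disjoint union of the $\HH_i$. Add mutually attacking $s,t$ and self-attacking arguments $k_i$, with $t\att k_i$ and $p_i\att k_i$. This is a computably finitary forest. Adding $t$ to an old solution covers all new arguments, so the observation applies. The only other way to cover them is to accept $s$ and all the $p_i$. Hence $s$ is credulously accepted iff $(\forall i)\theta_i$ is true, and $t$ is skeptically accepted iff it is false. This proves the claims on stage and semi-stable acceptance. Note that $t$ is credulously accepted in either case, and that $\{t\}$ is admissible.

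Finally, consider a $\Pi^0_4$ sentence $(\forall i)\psi_i$ with each $\psi_i$ in $\Sigma^0_3$. The preceding paragraph gives disjoint forests with arguments $t_i$ such that $t_i$ lies in every semi-stable extension iff $\psi_i$ is true. Add a ladder and mutually attacking arguments $y_i,y'_i$, with $t_i\att x_i$ and $y_i\att x_i$. The result is again a computably finitary forest.

Adding all the $y_i$ and $a_i$ to an old admissible set covers all new arguments, so the observation applies. Every semi-stable extension therefore covers each $a_i$. It then contains each $a_i$, because the attackers of $a_i$ attack themselves.

If every $\psi_i$ is true, the admissible set $\{t_i,a_i:i\in\nat\}$ lies in every semi-stable extension. So $a_0$ is in the eager extension.

Suppose that $\psi_i$ is false. Then some semi-stable extension omits $t_i$. Some semi-stable extension also omits $y_i$: take one containing $t_i$ and $y_i$, and replace $y_i$ by $y'_i$. So the eager extension does not attack $x_i$, and it omits $a_0$.
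\end{proof}

\end{document}
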